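# Square-Root Regret of Online Q-Learning without Optimism via Concentration of Stochastic Approximation with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that classical online Q-learning with Boltzmann exploration attains regret $\tilde O(\sqrt N)$ in discounted Markov decision processes (MDPs), with high probability and for all $N$ simultaneously. The algorithm uses no bonuses, visit counts or special initialization. The best previous gap-robust bound for this update rule was near-$\tilde O(N^{9/10})$, due to Singh, Chandak, Moulines, Borkar and Bambos (2026). We work in their recurrent setting, where the exponent $1/2$ is optimal. The same schedule, which does not use the suboptimality gap, gives total regret $\tilde O(1/\mathrm{gap})$ over the infinite horizon. We then drop recurrence and obtain regret $\sqrt N(\log N)^{O(|\mathcal S||\mathcal A|)}$ in every finite MDP. Finally, we prove an $\tilde O(N^{2/3})$ bound for unsmoothed $\epsilon_n$-greedy exploration, which answers a question of Singh et al. The main tool is a concentration bound for asynchronous stochastic approximation that also controls coordinates that have stopped being sampled.

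## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is usually run with Boltzmann or $\epsilon$-greedy exploration. Its regret theory mostly concerns other algorithms, in which a confidence bonus is added to the update (Jin et al., 2018; Ji and Li, 2023). It is natural to ask how much is lost by leaving the bonus out.

Singh et al. (2026) gave the first answer for discounted MDPs in which every policy reaches every state. For a Smoothed $\epsilon_n$-Greedy (S$\epsilon$G) policy, their regret exponent is arbitrarily close to $9/10$. For Boltzmann exploration with a logarithmically decaying temperature, their exponent tends to one as the suboptimality gap shrinks. They asked whether the bandit rate $N^{2/3}$ of $\epsilon_n$-greedy exploration can be reached.

We show that it can, and that Boltzmann exploration reaches $\sqrt N$. The update rule and the form of the policies are the same as theirs. The schedules and the analysis differ. In particular, we do not require every Q-value to converge. An action that is suboptimal by $\Delta$ only needs to be estimated to accuracy $\Delta/2$. If the temperature tracks the statistical error, which is of order $n^{-1/2}$, the softmax samples each action at a constant rate until this accuracy is reached and abandons it soon afterwards.

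### 1.1 Main contributions

**Optimal-Order Regret for Boltzmann and S$\epsilon$G Q-learning.** If mean hitting times are at most $D$, the regret is
$$\tilde O\Big(R_{\max}(1-\gamma)^{-5/2}\sqrt{D|\mathcal A|N}\Big)$$
(Theorem 4.2). This replaces the near-$\tilde O((1-\gamma)^{-3}N^{9/10})$ bound of Singh et al. No algorithm improves the exponent of $N$ (Proposition 4.3). For Boltzmann exploration, the regret is also $\tilde O(1/\mathrm{gap})$ uniformly in $N$.

**Regret without Recurrence.** With a polylogarithmically higher temperature, Boltzmann Q-learning has gap-free regret $\sqrt N\,\mathrm{polylog}(N)$ in every finite MDP (Theorem 4.4). The MDP need not be communicating.

**Guarantees for Unsmoothed $\epsilon_n$-Greedy Q-learning.** We obtain regret $\tilde O(N^{2/3})$ together with $\|Q_n-Q^\star\|_\infty=\tilde O(n^{-1/3})$. The schedule can be chosen independently of the MDP and of the confidence level (Theorems 4.5 and 4.6).

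**Concentration Bound for SA with Adaptive Sampling.** Theorem 2.1 treats asynchronous stochastic approximation (SA) under an arbitrary adapted sampling rule. It needs neither mixing nor continuity of the rule in the iterate.

### 1.2 Past works

Finite-time bounds for Q-learning under a fixed behavior policy include Qu and Wierman (2020), Li et al. (2024) and the hitting-time analysis of Peng (2026). For policies that depend on the iterate, Chandak et al. (2022), Nanda and Chen (2025) and Singh et al. (2026) use the Poisson equation. That method requires a Lipschitz policy, and so excludes exact $\epsilon$-greedy exploration.

Our proofs return to the shrinking-box argument of Tsitsiklis (1994) and Even-Dar and Mansour (2003). We control the noise with a standard line-crossing inequality (see Howard et al., 2020). Counting visits in blocks is also standard; Wille et al. (2026) use it for time-varying policies in Q-learning with frozen targets. The new step is to shrink the box only along near-optimal coordinates, and to show that the softmax supplies the visits these coordinates need. This parallels successive elimination (Even-Dar et al., 2006), although the algorithm performs no elimination test.

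Regret $\tilde O(\sqrt N)$ in discounted MDPs is known for optimistic methods (He et al., 2021; Ji and Li, 2023). In other settings, bonus-free methods reach this rate by changing the algorithm, through mirror descent (Wei et al., 2020) or randomized learning rates (Tiapkin et al., 2023). Dann et al. (2022) analyze $\epsilon$-greedy exploration in episodic problems with function approximation. For the classical update, we know of no improvement on Singh et al.

In bandits, Cesa-Bianchi et al. (2017) show that a fixed, rapidly decaying temperature can give linear *expected* regret, because an unlucky start may never be corrected. Their remedies use the gap or per-arm counts, and they examine the temperature $n^{-1/2}$ experimentally. Our results are consistent with their lower bound. Our temperature depends on the confidence level $\delta$, and the unlucky starts lie in an event of probability at most $\delta$.

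### 1.3 Outline and notation

Section 2 gives the SA bound, Section 3 the learning problem, and Section 4 the guarantees. All proofs are in the appendices.

Time starts at $n=0$, and $\bar n:=n+n_0$ for an integer offset $n_0\ge1$. Given a dimension $d$, a factor $\gamma\in[0,1)$ and $\delta\in(0,1)$, we write
$$\kappa=\frac{1-\gamma}{5},\qquad \rho=1-\kappa,\qquad L_n=\log\frac{24\,d\,\bar n^2}{\delta}.$$
For a set $J$ of coordinates, $\|x\|_J=\max_{i\in J}|x(i)|$. The notation $\tilde O$ hides fixed powers of logarithms of time, of $1/\delta$ and of the problem parameters.

## 2 Concentration bounds for stochastic approximation

For a map $F:\mathbb R^d\to\mathbb R^d$, we study the asynchronous recursion
$$x_{n+1}(i)=x_n(i)+\beta_nI_n(i)\big(F_i(x_n)-x_n(i)+M_{n+1}(i)\big),\qquad 1\le i\le d. \tag{1}$$
The stepsize is $\beta_n=\beta/\bar n^{1-\mathfrak a}\le1$, with $\mathfrak a\in[0,1/3]$. The variable $I_n(i)\in\{0,1\}$ records whether coordinate $i$ is updated.

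**Assumption 1.** The processes $x_n$, $I_n$ and $M_n$ are adapted to a filtration $\{\mathcal H_n\}$.

Thus the sampling rule may use the whole past, and it may ignore a coordinate forever.

**Assumption 2.** Given $\mathcal H_n$, each $M_{n+1}(i)$ has mean zero and lies in an $\mathcal H_n$-measurable interval of length $b$.

Define the noise level, and the local clock of coordinate $i$, by
$$\eta_m=b\sqrt{\beta_mL_m/2},\qquad T_i(m,n)=\sum_{j=m}^{n-1}\beta_jI_j(i).$$

### 2.1 Concentration bound

**Theorem 2.1.** Fix $x^\star\in\mathbb R^d$. Under Assumptions 1 and 2, there is an event $\mathcal G$ of probability at least $1-\delta/7$ on which the following holds for every time $m$, every set $J$ and every $E\ge\eta_m/\kappa$. Suppose that

- (a) $\|x_m-x^\star\|_J\le\rho E$;
- (b) for each $n\ge m$, if $\|x_n-x^\star\|_J\le E$ then $\|F(x_n)-x^\star\|_J\le\gamma E$.

Then $\|x_n-x^\star\|_J\le E$ for all $n\ge m$. Moreover, $|x_n(i)-x^\star(i)|\le\rho^2E$ whenever $i\in J$ and $T_i(m,n)\ge1$.

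**Remark 1.** The first conclusion requires no visits: accuracy, once gained, is kept. Visits are needed only to improve it. The statement is pathwise on $\mathcal G$, so $m$, $J$ and $E$ may be random. Unlike the SA theorem of Singh et al., it is specific to coordinatewise updates and the maximum norm.

## 3 Online Q-learning

Let $\mathcal M=(\mathcal S,\mathcal A,p,r,\gamma)$ be a finite MDP with $|\mathcal A|\ge2$, transition probabilities $p(s,a,s')$ and rewards $r(s,a)\in[0,R_{\max}]$. Set $d=|\mathcal S||\mathcal A|$ and $\bar V=R_{\max}/(1-\gamma)$. The optimal action-value function $Q^\star$ is the fixed point of
$$(\mathcal TQ)(s,a)=r(s,a)+\gamma\sum_{s'}p(s,a,s')\max_{a'}Q(s',a').$$
Write $V^\star(s)=\max_aQ^\star(s,a)$ and $\Delta(s,a)=V^\star(s)-Q^\star(s,a)\in[0,\bar V]$. The smallest positive value of $\Delta$ is denoted by $\mathrm{gap}(\mathcal M)$. If there is none, the regret defined below is zero.

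Starting from any $Q_0\in[0,\bar V]^d$, and with $V_n(s)=\max_aQ_n(s,a)$, Q-learning performs the update
$$Q_{n+1}(s,a)=Q_n(s,a)+\beta_n\mathbf 1\{s_n=s,a_n=a\}\big(r(s,a)+\gamma V_n(s_{n+1})-Q_n(s,a)\big). \tag{2}$$
Let $\mathcal F_n=\sigma(s_0,a_0,\dots,a_{n-1},s_n)$. Actions are drawn according to
$$\mathbb P(a_n=a\mid\mathcal F_n)=\frac{\epsilon_n}{|\mathcal A|}+(1-\epsilon_n)\frac{\exp(Q_n(s_n,a)/\lambda_n)}{\sum_{a'}\exp(Q_n(s_n,a')/\lambda_n)}, \tag{3}$$
where $\epsilon_n\in[0,1]$ and $\lambda_n\ge0$ are deterministic and non-increasing. This is the S$\epsilon$G policy. The case $\epsilon_n\equiv0$ is Boltzmann exploration. When $\lambda_n=0$, the softmax is read as any distribution on the maximizers, which gives $\epsilon_n$-greedy exploration.

The iterates remain in $[0,\bar V]^d$. Recursion (2) has the form (1), with $F=\mathcal T$, $\mathcal H_n=\sigma(\mathcal F_n,a_n)$, $b=\bar V$ and
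$$M_{n+1}(s,a)=\gamma I_n(s,a)\Big(V_n(s_{n+1})-\sum_{s'}p(s,a,s')V_n(s')\Big).$$

### 3.1 Regret in discounted Q-learning

We use the regret notion of Singh et al.

**Definition 3.1.** The regret of the first $N$ steps is
$$\mathcal R_N=(1-\gamma)\sum_{n=0}^{N-1}\Big(V^\star(s_n)-\mathbb E\Big[\sum_{m\ge n}\gamma^{m-n}r(s_m,a_m)\,\Big|\,\mathcal F_n\Big]\Big).$$

Each step contributes between $0$ and $R_{\max}$. Conditioning on $a_n$ as well would add a martingale with increments bounded by $R_{\max}$. This changes $\mathcal R_N$ by only $\tilde O(R_{\max}\sqrt N)$ with high probability.

Our upper bounds, except Theorem 4.4, use the following recurrence condition.

**Assumption 3.** There is an integer $D\ge1$ such that, under every stationary policy, the mean time to reach any state from any other is at most $D$.

Here $D$ bounds the diameter $\mathcal D(\mathcal M)$ of Singh et al., which enters the constants in their theorems.

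## 4 Performance of Boltzmann and $\epsilon_n$-greedy Q-learning

### 4.1 Boltzmann and S$\epsilon$G Q-learning

The schedule depends on $\delta$ and on an exploration constant $\Gamma\ge1$. Let $n_0$ be the least positive integer with $n_0\ge\Gamma\kappa^{-3}\log(24dn_0^2/\delta)$, and set
$$\beta_n=\frac{8\Gamma}{\kappa\bar n},\qquad u_n=3\bar V\sqrt{\frac{\Gamma L_n}{\kappa^3\bar n}},\qquad \lambda_n=5u_n. \tag{4}$$
We begin with the estimation error.

**Theorem 4.1.** Let Assumption 3 hold. Run (2)–(4) with $\Gamma=12D|\mathcal A|$ and any non-increasing $\{\epsilon_n\}$. With probability at least $1-\delta$, for all $n$, $s$ and $a$,
$$|Q_n(s,a)-Q^\star(s,a)|\le\max\Big\{\frac{\lambda_n}4,\frac{\Delta(s,a)}2\Big\},\qquad \|V_n-V^\star\|_\infty\le\frac{\lambda_n}4.$$

Hence $V^\star$ is learned to accuracy $\xi$ within $\tilde O(R_{\max}^2D|\mathcal A|(1-\gamma)^{-5}\xi^{-2})$ steps. The same run has small regret, which is our main result.

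**Theorem 4.2.** In the setting of Theorem 4.1, with probability at least $1-\delta$, for all $N$,
$$\mathcal R_N\le90\,\bar V\log|\mathcal A|\sqrt{\frac{\Gamma L_NN}{\kappa^3}}+\bar V\sum_{n<N}\epsilon_n+\frac{\bar V}{1-\gamma}.$$
In particular, for Boltzmann exploration, and for S$\epsilon$G exploration with $\epsilon_n\le\bar n^{-1/2}$,
$$\mathcal R_N=\tilde O\left(\frac{R_{\max}\sqrt{D|\mathcal A|N}}{(1-\gamma)^{5/2}}\right).$$
For Boltzmann exploration, on the same event,
$$\sup_N\mathcal R_N=\tilde O\left(\frac{R_{\max}^2D|\mathcal A|}{(1-\gamma)^5\,\mathrm{gap}(\mathcal M)}\right).$$

**Remark 2.** The schedule uses $D$ and $\delta$, but neither $N$ nor the gap. For comparison, the conditions on $n_0$ behind the all-time regret bounds of Singh et al. involve the diameter, $\delta$ and the gap. If $N$ is known, the choice $\delta=1/N$ also gives $\mathbb E\mathcal R_N=\tilde O(\sqrt N)$.

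The usual two-point argument shows that this order cannot be improved.

**Proposition 4.3.** For every algorithm and every $N\ge2/(1-\gamma)$, some MDP with two states, two actions and $D=4$ has $\mathbb E\mathcal R_N\ge\gamma R_{\max}\sqrt N/64$.

We next remove Assumption 3. Let $p_{\min}>0$ be a lower bound on the nonzero transition probabilities.

**Theorem 4.4.** Let $\mathcal M$ be any finite MDP. Define $n_0$, $L_n$, $\beta_n$ and $u_n$ as above, with $\Gamma=|\mathcal S|(3|\mathcal A|/p_{\min})^{|\mathcal S|}$ and with $\delta e^{-16d}$ in place of $\delta$. Run Boltzmann Q-learning with temperature $\lambda_n=5u_n(7L_n)^{2d}$. With probability at least $1-\delta$, for all $N$,
$$\mathcal R_N\le90\,\bar V\log|\mathcal A|\,(7L_N)^{2d}\sqrt{\frac{\Gamma L_NN}{\kappa^3}}+\frac{\bar V}{1-\gamma}.$$

This bound is exponential in the size of the MDP. It does not involve the gap, and it is uniform over reward functions.

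### 4.2 $\epsilon_n$-greedy Q-learning

Here we take $n_0=1$ and
$$\beta_n=\bar n^{-2/3},\qquad \epsilon_n=\min\{1,\omega_n\bar n^{-1/3}\}. \tag{5}$$
Let $\omega^\star=32D|\mathcal A|/\kappa$. We allow either $\omega_n\equiv\omega^\star$ or $\omega_n=\log(n+21)$. Both choices make $\epsilon_n$ non-increasing. Let $n_1$ be the least $n$ such that
$$\omega_n\ge\omega^\star,\qquad \bar n\ge(\omega^\star)^3,\qquad \bar n^{2/3}\ge3L_n.$$
The algorithm does not use $n_1$.

**Theorem 4.5.** Let Assumption 3 hold. Run (2), (3) and (5) with any non-increasing $\lambda_n\ge0$. For each $\delta$, with probability at least $1-\delta$, for all $n$,
$$\|Q_n-Q^\star\|_\infty\le\bar V\max\Big\{\frac52\sqrt{\frac{\bar n_1}{\bar n}},\ \frac{\sqrt{L_n}}{\kappa\,\bar n^{1/3}}\Big\}.$$
Consequently, $Q_n\to Q^\star$ almost surely.

**Theorem 4.6.** In the same setting, with probability at least $1-\delta$, for all $N$,
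$$\mathcal R_N\le\bar V\Big[\Big(2\omega_N+\frac{3\sqrt{L_N}}{\kappa}\Big)N^{2/3}+10\sqrt{\bar n_1N}+\frac1{1-\gamma}\Big]+\log|\mathcal A|\sum_{n<N}\lambda_n.$$

The regret is therefore $\tilde O(N^{2/3})$ for exact $\epsilon_n$-greedy exploration, and for any smoothing with $\lambda_n=O(n^{-1/3})$. With $\omega_n\equiv\omega^\star$, all constants are polynomial in the problem parameters. With $\omega_n=\log(n+21)$, no tuning is needed, but $n_1$ is exponential in $\omega^\star$.

## 5 Conclusion

The classical Q-learning update does not need optimism to achieve the optimal exponent of $N$ with high probability. A stepsize of order $1/n$ and a temperature of order $\sqrt{\log n/n}$ suffice in recurrent MDPs, and a slightly higher temperature suffices in all finite MDPs.

**Limitations and Future Directions.** The $\sqrt N$ schedules depend on $\delta$ and on $D$ or $p_{\min}$. They give no guarantee on the failure event, and they do not ensure convergence of the Q-values of suboptimal actions. We claim optimality only in $N$, and optimistic methods avoid the exponential constants of Theorem 4.4. We have not proved that $N^{2/3}$ is the best rate for $\epsilon_n$-greedy Q-learning.

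## A Organization of the appendix

Appendix B records elementary facts about the schedules. Appendix C outlines the argument and states four lemmas. Appendix D proves Theorem 2.1. Appendices E and F treat Boltzmann and $\epsilon_n$-greedy exploration. Appendix G proves the four lemmas, and Appendix H proves the lower bound.

## B Additional notation and properties of the hyperparameters

The definition of $L_n$ gives
$$L_n>3,\qquad \sum_{n\ge0}d\,e^{-L_n}\le\frac{\pi^2\delta}{144}\le\frac{\delta}{14}. \tag{6}$$
By differentiation, for $c,c'>0$,
$$L_n^{c}/\bar n^{c'}\ \text{ is non-increasing if }\ L_0\ge2c/c'. \tag{7}$$
In particular, $\eta_n$ is non-increasing.

**Epochs.** Given $t_0$ with $\kappa\bar t_0\ge1$, put $t_{k+1}=t_k+\lceil\kappa\bar t_k\rceil$. Epoch $k$ is the interval $[t_k,t_{k+1})$. We have $\bar t_{k+1}\le(1+2\kappa)\bar t_k\le2\bar t_k$.

Call a positive sequence $v_n$ *regular* if $v_n$ is non-increasing and $v_n\sqrt{\bar n}$ is non-decreasing. Since $(1+2\kappa)^{-1/2}\ge\rho\ge4/5$, a regular sequence satisfies
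$$\tfrac45v_{t_k}\le\rho v_{t_k}\le v_n\le v_{t_k}\qquad(t_k\le n\le t_{k+1}). \tag{8}$$

**The schedule (4).** Minimality of $n_0$ gives $\Gamma\kappa^{-3}L_0\le n_0\le2\Gamma\kappa^{-3}L_0$. Together with (7), this shows that $\beta_0\le1$, that $u_n$ is regular, and that
$$2\bar V\le u_0\le3\bar V,\qquad \eta_n/\kappa=\tfrac23u_n,\qquad \kappa\bar n\ge16\Gamma L_n. \tag{9}$$
For this schedule we take $t_0=0$. Every stepsize in epoch $k$ is at least $4\Gamma/(\kappa\bar t_k)$. Hence
$$\text{at least }\frac{\kappa\bar t_k}{4\Gamma}\text{ visits to }(s,a)\text{ in epoch }k\quad\Longrightarrow\quad T_{(s,a)}(t_k,t_{k+1})\ge1. \tag{10}$$

**Reachability.** A *successor* of $(s,a)$ is a state $s'$ with $p(s,a,s')>0$. For a set $K$ of state-action pairs, $s'$ is *$K$-reachable* from $s$ if some path of successors, possibly of length zero, leads from $s$ to $s'$ using only pairs in $K$. We discard the null event that the trajectory makes a transition of probability zero.

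## C Outline of proofs

The proofs proceed by induction over epochs. Accurate Q-values force the policy to play near-optimal actions often, and these visits improve the accuracy. The lemmas stated here are proved in Appendix G.

For $U\subseteq\mathcal S$ and $E>0$, let $J(U,E)=\{(s,a):s\in U,\ \Delta(s,a)\le2E\}$. We say that a trajectory has property $\mathsf P(m,U,E)$ if, for all $n\ge m$:

- (i) $|Q_n(s,a)-Q^\star(s,a)|\le\max\{E,\Delta(s,a)/2\}$ for all $s\in U$ and all $a$;
- (ii) $|Q_n(s,a)-Q^\star(s,a)|\le\rho^2E$ for all $(s,a)\in J(U,E)$ with $T_{(s,a)}(m,n)\ge1$.

The property is preserved when $m$ increases. It holds trivially if $E\ge2\bar V$, because all errors are at most $\bar V\le\rho^2E$. The first lemma reduces the radius.

**Lemma C.1.** On $\mathcal G$, suppose that $\mathsf P(m,U,E)$ holds. Let $m'\ge m$, $U'\subseteq U$ and $E'\in[\rho E,E]$, with $E'\ge\eta_{m'}/\kappa$. Suppose that every $(s,a)\in J(U',E)$ has all its successors in $U'$ and satisfies $T_{(s,a)}(m,m')\ge1$. Then $\mathsf P(m',U',E')$ holds.

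The second lemma describes the softmax at a state where the Q-values are accurate.

**Lemma C.2.** Fix $s$, $Q$ and $\lambda>0$. Let $\pi(a)\propto e^{Q(s,a)/\lambda}$ and $V(s)=\max_aQ(s,a)$. Then
$$\sum_a\pi(a)\big(V(s)-Q(s,a)\big)\le\lambda\log|\mathcal A|. \tag{11}$$
If also $|Q(s,a)-Q^\star(s,a)|\le\max\{\lambda/4,\Delta(s,a)/2\}$ for all $a$, then:

- (a) $|V(s)-V^\star(s)|\le\lambda/4$;
- (b) $\pi(a)\ge1/(3|\mathcal A|)$ whenever $\Delta(s,a)\le\lambda/2$;
- (c) $\pi(a)\le e^{1/4}e^{-\Delta(s,a)/(2\lambda)}$ for all $a$;
- (d) $\sum_a\pi(a)\Delta(s,a)\le\psi(\lambda):=\min\{3\lambda\log|\mathcal A|,\ 2|\mathcal A|\lambda e^{-\mathrm{gap}(\mathcal M)/(4\lambda)}\}$.

The third lemma converts action probabilities into visits. Stopping times refer to $\{\mathcal F_n\}$.

**Lemma C.3.** Fix an epoch $k$, a stopping time $\tau$, a deterministic set $K$ of pairs and $\nu\in(0,1]$. Suppose that, for $n$ in the epoch,
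$$\mathbb P(a_n=a\mid\mathcal F_n)\ge\nu\quad\text{on }\{n<\tau,\ (s_n,a)\in K\}.$$
Consider either of the following cases.

- (A) Assumption 3 holds, $\Gamma=4D/\nu$, and every pair in $K$ is called *eligible*.
- (B) $\Gamma=|\mathcal S|(\nu p_{\min})^{-|\mathcal S|}$, and $(s,a)\in K$ is called *eligible* if $s$ is $K$-reachable from $s_n$ for every $n$ in the epoch.

If $\kappa\bar t_k\ge16\Gamma L_{t_k}$, then with probability at least $1-de^{-L_{t_k}}$, either $\tau<t_{k+1}$ or every eligible pair is visited at least $\kappa\bar t_k/(4\Gamma)$ times in the epoch.

The last lemma passes from action gaps to regret. Definition 3.1 averages over future trajectories, including those on which the concentration bound fails, so these must be accounted for.

**Lemma C.4.** Let $\tau$ be a stopping time with $\mathbb P(\tau<\infty)\le\delta/2$. Let $g_n\ge0$ be deterministic and non-increasing, with $\mathbb E[\Delta(s_n,a_n)\mid\mathcal F_n]\le g_n$ on $\{n<\tau\}$. Then, with probability at least $1-\delta$,
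$$\mathcal R_N\le\sum_{n<N}g_n+\frac{\bar V}{1-\gamma}\qquad\text{for all }N.$$

## D Proof of the concentration bound (Theorem 2.1)

*Step 1: the event $\mathcal G$.* Fix a coordinate $i$ and omit it from the notation. Put
$$\alpha_j=\beta_jI_j,\qquad S(m,n)=\sum_{j=m}^{n-1}\alpha_jM_{j+1}.$$
For $j\ge m$ we have $\alpha_j^2\le\beta_m\alpha_j$. By Hoeffding's lemma, for each $\theta>0$ and each sign,
$$\exp\big(\pm\theta S(m,n)-\theta^2b^2\beta_mT(m,n)/8\big),\qquad n\ge m,$$
is a nonnegative supermartingale started at $1$. By Ville's inequality, the probability that it ever exceeds $e^{L_m}$ is at most $e^{-L_m}$. Take $\theta=\sqrt{8L_m/(b^2\beta_m)}$. Then, outside an event of probability $2e^{-L_m}$,
$$|S(m,n)|\le\frac{\eta_m}2\big(1+T(m,n)\big)\qquad\text{for all }n\ge m. \tag{12}$$
Let $\mathcal G$ be the event that (12) holds for all $m$ and $i$. By (6), $\mathbb P(\mathcal G^c)\le\delta/7$. The rest of the proof is deterministic.

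*Step 2: the weighted noise.* Fix $m<n$. Let $w_j=\prod_{l=j+1}^{n-1}(1-\alpha_l)$ and $\chi=w_{m-1}$. Since $w_j\alpha_j=w_j-w_{j-1}$, we have $\sum_{j=m}^{n-1}w_j\alpha_j=1-\chi$.

Put $c_m=w_m$ and $c_j=w_j-w_{j-1}$ for $m<j<n$. These numbers are nonnegative and satisfy $\sum_{j=m}^lc_j=w_l$. In particular, they sum to one. Exchanging the order of summation gives
$$W:=\sum_{l=m}^{n-1}w_l\alpha_lM_{l+1}=\sum_{j=m}^{n-1}c_jS(j,n),\qquad \sum_{j=m}^{n-1}c_jT(j,n)=1-\chi.$$
By (12) and $\eta_j\le\eta_m$,
$$|W|\le\frac{\eta_m}2(2-\chi)\le\eta_m\le\kappa E.$$

*Step 3: induction on $n$.* By (a), the bound holds at time $m$. Suppose that $\|x_l-x^\star\|_J\le E$ for $m\le l<n$, and let $i\in J$. Unrolling (1),
$$x_n(i)-x^\star(i)=\chi\big(x_m(i)-x^\star(i)\big)+\sum_{l=m}^{n-1}w_l\alpha_l\big(F_i(x_l)-x^\star(i)\big)+W.$$
By (a), (b) and $\gamma\le\rho$,
$$|x_n(i)-x^\star(i)|\le\big(\chi\rho+(1-\chi)\gamma+\kappa\big)E\le E.$$
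If $T_i(m,n)\ge1$, then $\chi\le e^{-1}\le1/2$. The factor in parentheses is then at most $(\rho+\gamma)/2+\kappa=1-2\kappa\le\rho^2$. ∎

## E Boltzmann and S$\epsilon$G Q-learning

Throughout this appendix, let
$$\tau=\inf\Big\{n:\ |Q_n(s_n,a)-Q^\star(s_n,a)|>\max\{\lambda_n/4,\Delta(s_n,a)/2\}\text{ for some }a\Big\}.$$
This is a stopping time, and Lemma C.2 applies at $s_n$ whenever $n<\tau$. Define the *live* pairs of epoch $k$ by
$$K_k=\{(s,a):\Delta(s,a)\le\lambda_{t_{k+1}}/2\}.$$
By Lemma C.2(b) and (9), Lemma C.3 applies to $K_k$ with $\nu=1/(3|\mathcal A|)$. Mixing with the uniform policy preserves this lower bound on action probabilities. Case (A) gives the value of $\Gamma$ in Theorem 4.1, and case (B) gives the value in Theorem 4.4.

Let $\mathcal V$ be the event that the conclusion of Lemma C.3 holds in every epoch. By (6), $\mathbb P(\mathcal V^c)\le\delta/14$.

### E.1 Concentration of $\{Q_n\}$ (Theorem 4.1)

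Set $E_k=u_{t_k}$. By (8),
$$E_k\le\lambda_n/4\qquad(t_k\le n\le t_{k+1}). \tag{13}$$
We show that, on $\mathcal G\cap\mathcal V$, both $\mathsf P(t_k,\mathcal S,E_k)$ and $\tau\ge t_k$ hold for every $k$. The case $k=0$ follows from $u_0\ge2\bar V$.

Assume the claim for $k$. Property (i) and (13) give $\tau\ge t_{k+1}$. By (13) again, $J(\mathcal S,E_k)\subseteq K_k$. Hence $\mathcal V$ and (10) give $T_{(s,a)}(t_k,t_{k+1})\ge1$ for every pair in $J(\mathcal S,E_k)$. By (8) and (9), $E_{k+1}\in[\rho E_k,E_k]$ and $E_{k+1}\ge\eta_{t_{k+1}}/\kappa$. Lemma C.1 now yields $\mathsf P(t_{k+1},\mathcal S,E_{k+1})$.

The theorem follows from property (i), (13) and Lemma C.2(a). We have also shown that $\mathbb P(\tau<\infty)\le3\delta/14$. ∎

### E.2 Regret bound (Theorem 4.2)

The function $\psi$ is increasing. By Lemma C.2(d), Lemma C.4 therefore applies with $g_n=\psi(\lambda_n)+\epsilon_n\bar V$.

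Write $\lambda_n=\Lambda\sqrt{L_n/\bar n}$, where $\Lambda=15\bar V\sqrt{\Gamma/\kappa^3}$. Then
$$\sum_{n<N}\psi(\lambda_n)\le3\log|\mathcal A|\sum_{n<N}\lambda_n\le6\Lambda\log|\mathcal A|\sqrt{L_NN}. \tag{14}$$
This proves the gap-free bounds.

For the last claim, let $n_*$ be the least integer such that $4\lambda_nL_n\le\mathrm{gap}(\mathcal M)$ for all $n\ge n_*$. This inequality reads $\bar n\ge16\Lambda^2L_n^3/\mathrm{gap}(\mathcal M)^2$, so $n_*=\tilde O(\Lambda^2/\mathrm{gap}(\mathcal M)^2)$.

By (14), the terms with $n<n_*$ sum to $\tilde O(\Lambda^2/\mathrm{gap}(\mathcal M))$. By (6) and (9), the remaining terms sum to at most
$$2|\mathcal A|\lambda_0\sum_ne^{-L_n}\le3\bar V.$$
Since $\mathrm{gap}(\mathcal M)\le\bar V$, both $3\bar V$ and $\bar V/(1-\gamma)$ are $O(\Lambda^2/\mathrm{gap}(\mathcal M))$. ∎

### E.3 General MDPs (Theorem 4.4)

Without recurrence, the agent may leave part of the state space for good. We therefore maintain accuracy only on a shrinking set of states. We also hold the radius fixed while some action is passing from being played often to not being played at all.

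Let $\Phi_n=(7L_n)^{2d}$, so that $\lambda_n=5u_n\Phi_n$. Here $L_0\ge16d+3$. By (7), the sequences $\lambda_n$, $\lambda_nL_n$ and $u_n\Phi_n^2$ are non-increasing. In particular, $\lambda_n$ is regular, and
$$u_m/u_n\le(\lambda_m/\lambda_n)^2\qquad(m\le n). \tag{15}$$

*Step 1: dead pairs.* Call $(s,a)$ *dead* in epoch $k$ if $\Delta(s,a)\ge2\lambda_{t_k}L_{t_k}$. A dead pair is not live, and it remains dead in later epochs.

Let $\mathcal W$ be the event that, at every time $n<\tau$, the pair played is not dead in the current epoch. Such a dead pair has $\Delta(s,a)\ge2\lambda_nL_n$. By Lemma C.2(c) and (6),
$$\mathbb P(\mathcal W^c)\le e^{1/4}|\mathcal A|\sum_ne^{-L_n}\le\delta/7.$$

*Step 2: the radii.* A pair *spoils* epoch $k$ if it is neither live nor dead in that epoch. An epoch that no pair spoils is *clean*. These notions are deterministic. Define
$$E_k=u_{t_k}\prod_{j<k,\ j\text{ spoiled}}\frac{u_{t_j}}{u_{t_{j+1}}}.$$
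Then $E_k\ge u_{t_k}\ge\eta_{t_k}/\kappa$. If epoch $k$ is spoiled, then $E_{k+1}=E_k$. If it is clean, then $E_{k+1}\in[\rho E_k,E_k]$.

Fix a pair that spoils some epoch before $k$. Let $j_1$ and $j_2$ be the first and last such epochs. Then
$$\lambda_{t_{j_1+1}}<2\Delta(s,a)<4\lambda_{t_{j_2}}L_{t_{j_2}}.$$
By (8), $\lambda_{t_{j_1}}/\lambda_{t_{j_2+1}}\le4\rho^{-2}L_{t_k}\le7L_{t_k}$. By (15), the epochs spoiled by this pair contribute at most
$$u_{t_{j_1}}/u_{t_{j_2+1}}\le(7L_{t_k})^2$$
to the product. There are $d$ pairs, so $E_k\le u_{t_k}\Phi_{t_k}$. Since $\Phi_n$ increases, (13) holds for these radii as well.

*Step 3: induction.* Work on $\mathcal G\cap\mathcal V\cap\mathcal W$. We construct sets $U_k$ with the following properties:

1. $\tau\ge t_k$ and $s_{t_k}\in U_k$.
2. $\mathsf P(t_k,U_k,E_k)$ holds.
3. If $s\in U_k$ and $(s,a)$ is not dead in epoch $k$, then all successors of $(s,a)$ lie in $U_k$.

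For $k=0$, take $U_0=\mathcal S$. Assume the three properties for $k$.

Let $n$ be in epoch $k$, with $\tau\ge n$ and $s_n\in U_k$. Property 2 and (13) give $\tau>n$. By $\mathcal W$, the pair $(s_n,a_n)$ is not dead, so $s_{n+1}\in U_k$. Repeating this through the epoch shows that $\tau\ge t_{k+1}$, that $s_{t_{k+1}}\in U_k$, and that no dead pair is played in the epoch.

If the epoch is spoiled, take $U_{k+1}=U_k$. The three properties persist.

If the epoch is clean, its non-dead pairs are exactly those of $K_k$. Let $U_{k+1}$ be the set of states that are $K_k$-reachable from $s_{t_{k+1}}$. Then $U_{k+1}\subseteq U_k$, and properties 1 and 3 hold for $k+1$.

To check property 2, take $(s,a)\in J(U_{k+1},E_k)$. By (13), this pair is live, so its successors lie in $U_{k+1}$. During the epoch, the trajectory reached $s_{t_{k+1}}$ using live pairs only. Hence $s$ is $K_k$-reachable from every state visited in the epoch, and $(s,a)$ is eligible in case (B) of Lemma C.3. By $\mathcal V$ and (10), $T_{(s,a)}(t_k,t_{k+1})\ge1$. Lemma C.1 gives $\mathsf P(t_{k+1},U_{k+1},E_{k+1})$.

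*Step 4: regret.* We have shown that $\mathbb P(\tau<\infty)\le\delta/7+\delta/14+\delta/7<\delta/2$. Apply Lemma C.4 with $g_n=3\lambda_n\log|\mathcal A|$. Summing as in (14), with $\Phi_n\le\Phi_N$, gives the theorem. ∎

## F Analysis of $\epsilon_n$-greedy Q-learning

### F.1 Concentration of $\{Q_n\}$ (Theorem 4.5)

By (7), the three inequalities defining $n_1$ hold for all $n\ge n_1$. Start the epochs at $t_0=n_1$. In this appendix, put
$$u_n=\max\Big\{2\bar V\sqrt{\bar n_1/\bar n},\ \eta_n/\kappa\Big\},\qquad\text{where }\eta_n=\bar V\,\bar n^{-1/3}\sqrt{L_n/2}.$$
This sequence is regular.

In epoch $k$, every action has probability at least $\nu=\omega^\star(2\bar t_k)^{-1/3}/|\mathcal A|$. Apply case (A) of Lemma C.3 with $\tau=\infty$, $K=\mathcal S\times\mathcal A$ and
$$\Gamma=4D/\nu=\kappa(2\bar t_k)^{1/3}/8.$$
Its hypothesis becomes $\bar t_k^{2/3}\ge2^{4/3}L_{t_k}$, which holds because $2^{4/3}<3$.

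Thus, outside an event of probability $\delta/14$, every pair is visited at least $(2\bar t_k)^{2/3}$ times in epoch $k$, for every $k$. Each stepsize in that epoch is at least $(2\bar t_k)^{-2/3}$. So every local clock advances by at least one in every epoch.

Intersect this event with $\mathcal G$. We claim that $\|Q_{t_k}-Q^\star\|_\infty\le\rho u_{t_k}$ for all $k$. This holds for $k=0$ because $u_{t_0}\ge2\bar V$. Given the claim for $k$, apply Theorem 2.1 with $m=t_k$, $J=\mathcal S\times\mathcal A$ and $E=u_{t_k}$. Hypothesis (b) is the contraction property of $\mathcal T$. Using (8), we obtain
$$\|Q_n-Q^\star\|_\infty\le u_{t_k}\le\tfrac54u_n\ \text{ in epoch }k,\qquad \|Q_{t_{k+1}}-Q^\star\|_\infty\le\rho^2u_{t_k}\le\rho u_{t_{k+1}}.$$

For $n<n_1$, the bound $\|Q_n-Q^\star\|_\infty\le\frac54u_n$ is trivial. It therefore holds for all $n$ with probability at least $1-3\delta/14$, and it implies the stated bound. The algorithm does not depend on $\delta$, so letting $\delta\downarrow0$ gives almost sure convergence. ∎

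### F.2 Regret bound (Theorem 4.6)

Let $\tau$ be the first $n$ with $\|Q_n-Q^\star\|_\infty>\frac54u_n$. We have just shown that $\mathbb P(\tau<\infty)\le\delta/2$. For every pair,
$$\Delta(s,a)\le V_n(s)-Q_n(s,a)+2\|Q_n-Q^\star\|_\infty.$$
Inequality (11) is trivially true for $\lambda=0$. Hence Lemma C.4 applies with
$$g_n=\epsilon_n\bar V+\lambda_n\log|\mathcal A|+\tfrac52u_n.$$
The theorem follows from $\sum_{n<N}\bar n^{-1/3}\le\frac32N^{2/3}$ and $\sum_{n<N}\bar n^{-1/2}\le2\sqrt N$. ∎

## G Auxiliary results for Appendices E and F

### G.1 Proof of Lemma C.1

Apply Theorem 2.1 at time $m'$, with $x^\star=Q^\star$, $J=J(U',E)$ and radius $E'$. Property (ii) of $\mathsf P(m,U,E)$ gives $\|Q_{m'}-Q^\star\|_J\le\rho^2E\le\rho E'$. This is hypothesis (a).

If $s\in U'$ and $(s,a)\notin J$, then $\Delta(s,a)>2E$. Property (i) therefore gives, for all $n\ge m$,
$$|Q_n(s,a)-Q^\star(s,a)|\le\Delta(s,a)/2,\qquad\text{and so}\qquad Q_n(s,a)\le V^\star(s). \tag{16}$$

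Now let $n\ge m'$ with $\|Q_n-Q^\star\|_J\le E'$. The set $J$ contains every optimal action at every state of $U'$. Together with (16), this gives $|V_n(s)-V^\star(s)|\le E'$ for $s\in U'$. All successors of pairs in $J$ lie in $U'$, so $\|\mathcal TQ_n-Q^\star\|_J\le\gamma E'$. This is hypothesis (b).

The first conclusion of Theorem 2.1, with (16), gives property (i) of $\mathsf P(m',U',E')$. The second conclusion gives property (ii), since $J(U',E')\subseteq J$. ∎

### G.2 Proof of Lemma C.2

Write $\hat\Delta(a)=V(s)-Q(s,a)\ge0$ and $\Delta(a)=\Delta(s,a)$. Then
$$e^{-\hat\Delta(a)/\lambda}/|\mathcal A|\le\pi(a)\le e^{-\hat\Delta(a)/\lambda}. \tag{17}$$
The upper bound says that $\hat\Delta(a)\le\lambda\log(1/\pi(a))$. The entropy of $\pi$ is at most $\log|\mathcal A|$, which proves (11).

(a) Every action has $Q(s,a)\le V^\star(s)+\lambda/4$. An optimal action has $Q(s,a)\ge V^\star(s)-\lambda/4$.

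(b) If $\Delta(a)\le\lambda/2$, then (a) gives $\hat\Delta(a)\le\Delta(a)+\lambda/2\le\lambda$. Now use (17) and $e<3$.

(c) We claim that
$$\hat\Delta(a)\ge\Delta(a)/2-\lambda/4. \tag{18}$$
If $\Delta(a)\le\lambda/2$, the right side is nonpositive. Otherwise $Q(s,a)\le V^\star(s)-\Delta(a)/2$, and (18) follows from (a). Combining (17) and (18) proves (c).

(d) By (11) and (18),
$$\sum_a\pi(a)\Delta(a)\le2\lambda\log|\mathcal A|+\lambda/2\le3\lambda\log|\mathcal A|.$$
For the other bound, use (c) and $xe^{-x/(4\lambda)}\le4\lambda/e$. Each suboptimal action then contributes at most $4e^{-3/4}\lambda e^{-\mathrm{gap}(\mathcal M)/(4\lambda)}$, and $4e^{-3/4}<2$. ∎

### G.3 Proof of Lemma C.3

*Step 1: adaptive policies.* We first recall why Assumption 3 extends to history-dependent policies. Fix a target state $s$. Among deterministic stationary policies, choose one whose mean hitting times $h(x)$ of $s$ have the largest sum, where $h(s)=0$. Then
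$$h(x)\ge1+\sum_yp(x,a,y)h(y)\qquad\text{for all }x\ne s\text{ and all }a.$$
Otherwise, switching to $a$ at $x$ would increase $h(x)$ and decrease no other entry, by policy improvement. So, under any policy, $h(s_n)+n$ is a supermartingale until $s$ is hit. By optional stopping, the conditional mean time to hit $s$, given any history, is at most $D$.

*Step 2: blocks.* Set $(B,q)=(2D,\nu/2)$ in case (A), and $(B,q)=(|\mathcal S|,(\nu p_{\min})^{|\mathcal S|})$ in case (B). In both cases $\Gamma=B/q$. Since $\kappa\bar t_k\ge B$, the epoch contains $\ell\ge\kappa\bar t_k/(2B)$ consecutive blocks of length $B$.

Fix $(s,a)\in K$. Call the block $[j,j+B)$ *successful* if $\tau<j+B$ or if $(s,a)$ is visited in it. In case (B), also call it successful if $s$ is not $K$-reachable from $s_j$. Success is $\mathcal F_{j+B}$-measurable. We claim that its probability given $\mathcal F_j$ is at least $q$.

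In case (A), Step 1 and Markov's inequality show that $s$ is hit in the block with probability at least $1/2$. At the hitting time, either $\tau$ has occurred or $a$ is chosen with probability at least $\nu$.

In case (B), suppose that $s$ is $K$-reachable from $s_j$. Take a shortest path and append the action $a$. This prescribes at most $|\mathcal S|$ steps. As long as $\tau$ has not occurred, each step is followed with conditional probability at least $\nu p_{\min}$. The claim follows.

*Step 3: counting.* The number of successful blocks stochastically dominates a $\mathrm{Binomial}(\ell,q)$ variable, and
$$q\ell\ge\frac{\kappa\bar t_k}{2\Gamma}\ge8L_{t_k}.$$
By the Chernoff bound, there are at least $q\ell/2\ge\kappa\bar t_k/(4\Gamma)$ successes, except with probability $e^{-q\ell/8}\le e^{-L_{t_k}}$. If $\tau\ge t_{k+1}$ and $(s,a)$ is eligible, every successful block contains a visit. A union bound over pairs finishes the proof. ∎

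### G.4 Proof of Lemma C.4

Let $\Delta_m=\Delta(s_m,a_m)$. The Bellman equation gives
$$\mathbb E[\Delta_m\mid\mathcal F_m]=\mathbb E\big[V^\star(s_m)-r(s_m,a_m)-\gamma V^\star(s_{m+1})\mid\mathcal F_m\big].$$
By telescoping, the contribution of step $n$ to the regret is
$$\mathrm{reg}_n=(1-\gamma)\sum_{m\ge n}\gamma^{m-n}\mathbb E[\Delta_m\mid\mathcal F_n]. \tag{19}$$
For $m\ge n$, we have $\mathbb E[\Delta_m\mid\mathcal F_m]\le g_n+\bar V\mathbf 1\{\tau\le m\}$. Hence, on $\{n<\tau\}$,
$$\mathrm{reg}_n\le g_n+\bar VZ_n,\qquad Z_n:=\mathbb E\big[\gamma^{\tau-n}\mathbf 1\{n<\tau<\infty\}\mid\mathcal F_n\big].$$
By Tonelli's theorem,
$$\mathbb E\sum_{n\ge0}Z_n\le\frac{\mathbb P(\tau<\infty)}{1-\gamma}\le\frac{\delta}{2(1-\gamma)}.$$
Markov's inequality gives $\sum_nZ_n\le1/(1-\gamma)$ with probability at least $1-\delta/2$. Intersecting with $\{\tau=\infty\}$ proves the lemma. ∎

## H Proof of the lower bound (Proposition 4.3)

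Let $\mathcal S=\{0,1\}$, $\mathcal A=\{1,2\}$, $r(s,a)=sR_{\max}$ and $\theta=1/(4\sqrt N)$. For $i\in\{1,2\}$, define the MDP $\mathcal M_i$ by
$$p(s,a,1)=\tfrac12+\theta\,\mathbf 1\{a=i\}.$$
All transition probabilities lie in $[1/4,3/4]$, so Assumption 3 holds with $D=4$. The transitions do not depend on $s$, so $V^\star(1)-V^\star(0)=R_{\max}$. Thus the action other than $i$ has gap $\gamma\theta R_{\max}$.

Each transition adds at most $\frac{16}{3}\theta^2=1/(3N)$ to the Kullback–Leibler divergence between the two trajectory laws. By Pinsker's inequality, their total variation distance over $N$ steps is at most $1/\sqrt6<1/2$. Hence, for $m<N$,
$$\mathbb P_1(a_m\ne1)+\mathbb P_2(a_m\ne2)\ge\tfrac12.$$
The average of $\mathbb E\Delta_m$ over the two MDPs is therefore at least $\gamma\theta R_{\max}/4$.

By (19), $\mathbb E\mathcal R_N\ge\sum_{m<N}(1-\gamma^{m+1})\,\mathbb E\Delta_m$. There are at least $N/2$ indices with $\lfloor N/2\rfloor\le m<N$. Each has $m+1\ge1/(1-\gamma)$, and so $1-\gamma^{m+1}\ge1/2$. Thus one of the two MDPs satisfies
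$$\mathbb E\mathcal R_N\ge\frac N2\cdot\frac12\cdot\frac{\gamma\theta R_{\max}}4=\frac{\gamma R_{\max}\sqrt N}{64}.$$
∎
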